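# Multi-Label Classification under Subset Zero-One Loss without the Composition Property: An Optimal Cut Inequality for the Pairwise Label Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Composition property, the irreducible factors of a conditional label distribution are the connected components of a graph of pairwise dependencies. We remove this hypothesis and make the characterization stable, by measuring the pairwise dependencies after a random reweighting of the examples. Almost every exponential reweighting of an arbitrary distribution satisfies Composition and has the same label factors. Our main theorem bounds the excess subset 0/1 risk of any partition of the labels by $\varepsilon$ plus $2^{O(\sqrt{s\log(1/\varepsilon)})}$ times the weight of its cut in a single pairwise graph. Here $s$ bounds the size of the factors and may equal the number of labels. No sparsity, positivity or minimum strength of dependence is assumed. The exponent is optimal up to a constant among all product reweightings chosen independently of the distribution.

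## 1. Introduction

A multi-label classifier predicts a vector $\mathbf Y\in\{0,1\}^n$ from features $\mathbf X\in\mathbb R^d$. Under subset 0/1 loss its target is the mode of $p(\mathbf y\mid\mathbf x)$ (Dembczynski et al., 2012). When the labels fall into conditionally independent groups, each group can be predicted separately. The smallest such groups are the irreducible label factors (ILFs). Gasse, Aussem & Elghazel (2015) proved that, if $p$ satisfies Composition, the ILFs are the components of the graph joining $Y_i$ and $Y_j$ when they are dependent given $\mathbf X$. They asked for this hypothesis to be relaxed.

Gasse & Aussem (2016) subsequently identified the factors of any distribution with $O(n^2)$ tests. Such a procedure must sometimes condition on all $n-2$ other labels (Section 4.2). Lee et al. (2026) treat higher-order dependence in Markov blanket discovery through a $k$-order relaxation of faithfulness, and Boege (2025) surveys sufficient conditions for Composition. The two ILF characterizations above presuppose exact answers to the tests. They do not bound the loss caused by overlooking a weak dependence. For the 2015 graph no such bound is possible, even under Composition (Section 4.1).

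We keep the pairwise graph, with no labels in the conditioning sets, and give each example the weight $e^{\theta\cdot\mathbf y}$ for a random $\theta$. This leads to three results.

1. For every $p$ and almost every $\theta$, the components of the reweighted graph are the ILFs of $p$. If the features are weighted too, the whole Composition property holds (Theorems 3.2 and 3.3).
2. For every $p$ whose factors have at most $s$ labels, and every partition $\pi$ of the labels,
$$\mathrm{Reg}(\pi)\le\varepsilon+2^{O(\sqrt{s\log(1/\varepsilon)})}\,\mathrm{Cut}(\pi).$$
Here $\mathrm{Reg}$ is the excess risk of predicting the blocks separately, and $\mathrm{Cut}$ is the sum of the mean squared reweighted covariances between blocks (Theorem 3.6). The multiplier does not depend on $n$. The case $s=n$ covers all distributions, with a multiplier that is subexponential for fixed $\varepsilon$.
3. No law for $\theta$ gives an exponent of smaller order (Theorem 3.7).

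Reweighting examples to expose parity-like effects is the *skewing* idea of Page & Ray (2003). Lantz et al. (2007) applied it to Bayesian networks, and Hellerstein et al. (2009) analyzed it for finding relevant variables of Boolean functions. Without features, the exact graph statement in item 1 can also be derived from the commutator criterion for multilinear polynomials (Shpilka & Volkovich, 2010). The link between identically vanishing covariances and independence is familiar for exponential families (see Bar-Lev et al., 1994). Our main contribution is the matching pair of bounds in items 2 and 3.

Section 2 fixes notation and recalls the results we use. Section 3 contains the theorems and a finite-sample procedure. Section 4 works out two examples.

## 2. Preliminaries

Bold capitals denote sets of real random variables, and $\mathbf U=\mathbf X\cup\mathbf Y$. Statements about conditional distributions hold almost surely. We write $\log$ for the base 2 logarithm and $\ln$ for the natural one.

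### 2.1. Label factor decomposition

A distribution satisfies *Composition* if, for all disjoint sets of variables, $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z$ and $\mathbf A\perp\!\!\!\perp\mathbf B'\mid\mathbf Z$ imply $\mathbf A\perp\!\!\!\perp\mathbf B\cup\mathbf B'\mid\mathbf Z$. A set $\mathbf F\subseteq\mathbf Y$ is a *label factor* if $\mathbf F\perp\!\!\!\perp\mathbf Y\setminus\mathbf F\mid\mathbf X$. The ILFs are the minimal nonempty label factors, and they partition $\mathbf Y$ (Gasse et al., 2015, Theorem 3.1). A set $\mathbf M\subseteq\mathbf X$ is a *Markov blanket* of $\mathbf F$ in $\mathbf X$ if $\mathbf F\perp\!\!\!\perp\mathbf X\setminus\mathbf M\mid\mathbf M$. A minimal blanket is a *Markov boundary*.

**Theorem 2.1** (Gasse et al., 2015, Theorem 3.4). *Let $\mathcal G(p)$ join $Y_i$ and $Y_j$ when they are dependent given $\mathbf X$. If $p$ satisfies Composition, the components of $\mathcal G(p)$ are the ILFs of $p$.*

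We say that $p$ has *width at most $s$* if, for almost every $\mathbf x$, the law $p(\cdot\mid\mathbf x)$ is a product of laws on disjoint sets of at most $s$ labels. These sets may depend on $\mathbf x$. The width never exceeds the size of the largest ILF, and every $p$ has width at most $n$.

### 2.2. Excess risk of a partition

For a partition $\pi$ of the labels, put $p^\pi(\mathbf y\mid\mathbf x)=\prod_{B\in\pi}p(\mathbf y_B\mid\mathbf x)$. Let $\mathbf h_\pi$ predict a conditional mode on each block, with any measurable rule for ties. Its subset 0/1 risk exceeds the Bayes risk by
$$\mathrm{Reg}(\pi)=\mathbb E\Big[\max_{\mathbf y}p(\mathbf y\mid\mathbf X)-p(\mathbf h_\pi(\mathbf X)\mid\mathbf X)\Big].$$
A pair of labels is *separated* if its members lie in different blocks.

### 2.3. Reweighted distributions

Let $\psi(v)=\frac4\pi\arctan v$. This function is bounded and injective, and it fixes $0$ and $1$. For $\theta\in\mathbb R^{d+n}$, define the probability distribution $p_\theta$ by
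$$\frac{dp_\theta}{dp}\propto\exp\sum_{V\in\mathbf U}\theta_V\psi(V).$$
The measures $p_\theta$ and $p$ have the same null sets. A conditional law of $p_\theta$ is obtained by reweighting the corresponding conditional law of $p$. In particular,
$$p_\theta(\mathbf y\mid\mathbf x)\propto p(\mathbf y\mid\mathbf x)\,e^{\theta_{\mathbf Y}\cdot\mathbf y}.\tag{1}$$
When we condition on all of $\mathbf X$, we therefore take $\theta\in\mathbb R^n$. Write $c_{ij}(\mathbf x;\theta)$ for the covariance of $Y_i$ and $Y_j$ under (1). As the labels are binary, it vanishes exactly when they are independent under that law.

A probability law $\Lambda$ on $\mathbb R^n$ defines edge weights and a cut function,
$$W_{ij}=\mathbb E\,c_{ij}(\mathbf X;\theta)^2,\qquad \mathrm{Cut}_\Lambda(\pi)=\sum_{\{i,j\}\text{ separated}}W_{ij},$$
where $\mathbf X\sim p$ and $\theta\sim\Lambda$ are independent. We write $\mathrm{Cut}_\sigma$ when $\theta=\sigma\xi$ with $\xi$ uniform on $\{\pm1\}^n$.

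### 2.4. Functions on the cube

For functions on $\{\pm1\}^m$, expectations and the norms $\|\cdot\|_q$ refer to the uniform measure. We use the orthonormal expansion $\phi(\xi)=\sum_S\hat\phi(S)\xi^S$, where $\xi^S=\prod_{l\in S}\xi_l$. For a signed measure $\nu$, we write $|\nu|_1$ for the sum of its absolute masses and $\nu(\phi)$ for the integral of $\phi$.

Let $\deg_\eta(m)$ be the least degree of a real polynomial that is within $\eta$, everywhere on $\{\pm1\}^m$, of the indicator of one point.

**Theorem 2.2** (Buhrman et al., 1999; see de Wolf, 2008). *For $0<\eta\le1/3$,*
$$\deg_\eta(m)=\Theta\big(\min\{m,\sqrt{m\log(1/\eta)}\}\big).$$

The cited statement covers $\eta\ge2^{-m}$. Smaller $\eta$ follow from monotonicity and $\deg_\eta(m)\le m$. By symmetrization (Minsky & Papert, 1988), the polynomial can be taken to be a univariate polynomial in the Hamming distance to the point.

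**Theorem 2.3** (bounded differences; McDiarmid, 1989). *If flipping one coordinate changes $\phi:\{\pm1\}^m\to\mathbb R$ by at most $\sigma$, then $\mathbb E e^{q(\phi-\mathbb E\phi)}\le e^{q^2m\sigma^2/8}$ for all real $q$.*

## 3. Problem analysis

Throughout this section $p$ is an arbitrary distribution on $\mathbb R^d\times\{0,1\}^n$.

### 3.1. Irreducible label factor characterization

We begin by checking that reweighting preserves the objects we want to find.

**Lemma 3.1.** *For every $\theta$, the distributions $p$ and $p_\theta$ have the same label factors. Each label factor has the same Markov blankets in $\mathbf X$ under both.*

*Proof of Lemma 3.1.* The weight in (1) is a product over labels. Hence a label factor $\mathbf F$ of $p$ is one of $p_\theta$, and $p_\theta(\mathbf y_{\mathbf F}\mid\mathbf x)\propto p(\mathbf y_{\mathbf F}\mid\mathbf x)e^{\theta_{\mathbf F}\cdot\mathbf y_{\mathbf F}}$. If the law of $\mathbf F$ given $\mathbf X$ is almost surely a function of $\mathbf M$ under $p$, the same is thus true under $p_\theta$. Reweighting by $-\theta$ gives both converses. □

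**Theorem 3.2.** *For Lebesgue almost every $\theta\in\mathbb R^{d+n}$ and all disjoint $\mathbf A,\mathbf B,\mathbf Z\subseteq\mathbf U$, the following are equivalent:*

1. *$\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf Z$ under $p_\theta$;*
2. *$\mathrm{Cov}_{p_\theta}(\psi(V),\psi(V')\mid\mathbf Z)=0$ for all $V\in\mathbf A$ and $V'\in\mathbf B$.*

*In particular, $p_\theta$ satisfies Composition.*

*Proof of Theorem 3.2.* Fix $\mathbf Z$ and a regular conditional law given $\mathbf Z$. The function
$$K_{\mathbf z}(\theta)=\ln\mathbb E\Big[\exp\sum_{V\notin\mathbf Z}\theta_V\psi(V)\,\Big|\,\mathbf z\Big]$$
is jointly measurable, and it is real analytic in $\theta$. The covariance in statement 2 is $\partial_V\partial_{V'}K_{\mathbf z}(\theta)$.

Consider the pairs $(\mathbf z,\theta)$ at which this derivative vanishes although it is not the zero function of $\theta$. They form a measurable set, since being the zero function can be checked at rational points. For each $\mathbf z$ the section is Lebesgue null, as a nonzero analytic function has a null zero set. There are finitely many choices of $\mathbf Z,V,V'$. By Fubini's theorem, almost every $\theta$ has the following property for all these choices: for almost every $\mathbf z$, if $\partial_V\partial_{V'}K_{\mathbf z}$ vanishes at $\theta$, then it vanishes everywhere.

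Fix such a $\theta$ and assume statement 2. For almost every $\mathbf z$, all mixed second derivatives between $\mathbf A$ and $\mathbf B$ vanish identically. Integrating them gives
$$K_{\mathbf z}(\theta+a+b)-K_{\mathbf z}(\theta+a)-K_{\mathbf z}(\theta+b)+K_{\mathbf z}(\theta)=0$$
for all $a$ supported on $\mathbf A$ and $b$ supported on $\mathbf B$. So the joint moment generating function of the bounded vectors $\psi(\mathbf A)$ and $\psi(\mathbf B)$ factorizes under $p_\theta(\cdot\mid\mathbf z)$. Since $\psi$ is injective, statement 1 follows. The converse is immediate. Finally, statement 2 holds for $\mathbf B\cup\mathbf B'$ whenever it holds for $\mathbf B$ and for $\mathbf B'$. □

**Theorem 3.3.** *For almost every $\theta\in\mathbb R^n$, the components of $\mathcal G(p_\theta)$ are the ILFs of $p$.*

*Proof of Theorem 3.3.* Theorem 3.2, Theorem 2.1 and Lemma 3.1 give the claim for almost every $\theta\in\mathbb R^{d+n}$. By (1), the graph depends only on the label coordinates of $\theta$. □

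In the same way, the Markov boundary results of Gasse et al. (2015, Theorems 3.5 and 3.6) apply to $p_\theta$ for almost every $\theta\in\mathbb R^{d+n}$. By Lemma 3.1, they then yield Markov boundaries of the ILFs of $p$.

### 3.2. A cut inequality for the subset 0/1 loss

We now allow the covariances to be small without being zero. The next two lemmas concern a single law $\mu$ on $\{0,1\}^s$, a partition $\pi$ of its coordinates, and $0<\sigma\le1$. Put
$$\gamma^2=\sum_{\{i,j\}\text{ separated}}\mathbb E_\xi\,c_{ij}(\sigma\xi)^2 .$$
We identify $\mathbf y$ with $\omega=2\mathbf y-1\in\{\pm1\}^s$. With $\rho=\tanh(\sigma/2)\ge\sigma/3$, define
$$f(\xi)=\mathbb E_{\omega\sim\mu}\prod_{l=1}^s(1+\rho\,\xi_l\omega_l),$$
and define $g$ in the same way from $\mu^\pi$. Thus $f$ is the density, relative to the uniform measure, of $\omega$ after each sign is flipped independently with probability $(1-\rho)/2$. The density $g$ is the product of the block marginals of $f$.

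The key observation is that reweighted covariances control the mixed differences of $\ln f$. Mixed differences in turn measure the distance to a sum of block functions, an idea used for variable partitions by Bogdanov & Wang (2020).

**Lemma 3.4.** *We have $\|f-g\|_1\le4s\,e^{4+s\sigma^2/4}\,\gamma$ and $\|f-g\|_4\le2e^{s\sigma^2/2}$.*

*Proof of Lemma 3.4.* Let $L=\ln f$ and $K(\theta)=\ln\mathbb E_\mu e^{\theta\cdot\mathbf Y}$. Since $1+\rho\xi_l\omega_l=e^{\sigma\xi_l\omega_l/2}/\cosh(\sigma/2)$, the function $L(\xi)$ differs from $K(\sigma\xi)$ by an affine function of $\xi$. Also, flipping one coordinate changes $L$ by at most $\sigma$.

First we bound the mixed differences. Let $D_i\phi=\frac12(\phi|_{\xi_i=1}-\phi|_{\xi_i=-1})$. As $\partial_i\partial_jK=c_{ij}$,
$$D_iD_jL(\xi)=\frac14\int_{-\sigma}^{\sigma}\!\int_{-\sigma}^{\sigma}c_{ij}(\theta)\,d\theta_i\,d\theta_j,$$
where $\theta_l=\sigma\xi_l$ for $l\ne i,j$. The covariance of two binary labels is the determinant of their probability table. Adding $a$ to $\theta_i$ and $b$ to $\theta_j$ therefore multiplies it by
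$$\frac{e^{a+b}}{(\mathbb E_{\mu_\theta}e^{aY_i+bY_j})^2}\le e^{|a|+|b|}.$$
Hence $|D_iD_jL(\xi)|\le\sigma^2e^{4\sigma}|c_{ij}(\sigma\xi)|\le e^4|c_{ij}(\sigma\xi)|$.

Next we approximate $L$ by a sum over blocks. Set
$$H=\mathbb EL+\sum_{B\in\pi}\big(\mathbb E[L\mid\xi_B]-\mathbb EL\big).$$
This function retains exactly the terms $\hat L(S)\xi^S$ with $S$ contained in a block. Every other $S$ contains a separated pair, so
$$\|L-H\|_2^2\le\sum_{\{i,j\}\text{ separated}}\ \sum_{S\ni i,j}\hat L(S)^2=\sum_{\{i,j\}\text{ separated}}\|D_iD_jL\|_2^2\le e^8\gamma^2.$$

Each coordinate occurs in only one summand of $H$, so flipping it changes $H$ by at most $\sigma$. Moreover $\mathbb EH=\mathbb EL\le\ln\mathbb Ef=0$. Theorem 2.3 gives
$$\|f\|_q,\ \|e^H\|_q\le e^{qs\sigma^2/8}\qquad(q\ge1).$$
The bound on $f$ holds for every law $\mu$, hence also for $g$. This proves the second claim.

For the first claim, use $|e^a-e^b|\le|a-b|(e^a+e^b)/2$ and the Cauchy–Schwarz inequality to get
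$$\|f-e^H\|_1\le\beta:=e^{4+s\sigma^2/4}\gamma.$$
In particular $|1-\mathbb Ee^H|\le\beta$, so the density $u=e^H/\mathbb Ee^H$ satisfies $\|f-u\|_1\le2\beta$. Each block marginal of $u$ is then within $2\beta$ of that of $f$. Both $u$ and $g$ are products over at most $s$ blocks, so $\|u-g\|_1\le2s\beta$. Thus $\|f-g\|_1\le2(s+1)\beta\le4s\beta$. □

Undoing the noise for the whole distribution costs a factor exponential in $s$. The subset 0/1 loss, however, depends only on the probabilities of single points. We recover these by low-degree approximation, as in approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996), and invert the noise on the approximating polynomial only, as in population recovery (Lovett & Zhang, 2015).

For $2^{-s}\le\varepsilon\le1/2$, define
$$\kappa=\sqrt{s\log(1/\varepsilon)},\qquad\text{so that}\qquad\max\{\sqrt s,\log(1/\varepsilon)\}\le\kappa\le s.\tag{2}$$

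**Lemma 3.5.** *There is an absolute constant $C_1$ such that, for $\sigma=\sqrt{\kappa/s}$,*
$$\max_{\mathbf y}|\mu(\mathbf y)-\mu^\pi(\mathbf y)|\le\varepsilon/4+2^{C_1\kappa}\gamma^{1/3}.$$

*Proof of Lemma 3.5.* Fix a point $\omega^0$ and let $A(\omega)=\frac1s\sum_l\omega^0_l\omega_l$. Theorem 2.2 provides an absolute constant $C_0\ge1$, an integer $1\le k\le\min\{s,C_0\kappa\}$, and a univariate polynomial $Q$ of degree at most $k$, such that $P=Q(A)$ is within $\varepsilon/8$ of the indicator of $\omega^0$.

We bound the coefficients of $Q$ by interpolating at $t_j=1-2j\lfloor s/k\rfloor/s$, for $0\le j\le k$. These nodes are values of $A$, so $|Q(t_j)|\le2$. They lie in $[-1,1]$, and consecutive nodes are at least $1/k$ apart. The absolute coefficients of the $j$th Lagrange polynomial therefore sum to at most $2^kk^k/(j!(k-j)!)$. Those of $Q$ sum to at most $2\cdot4^kk^k/k!\le2(4e)^k$.

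For a function $\phi$ on the cube, let $\phi^\sharp(\xi)=\sum_S\rho^{-|S|}\hat\phi(S)\xi^S$. Since $\hat f(S)=\rho^{|S|}\mathbb E_\mu\omega^S$, and likewise for $g$,
$$\mu(\phi)-\mu^\pi(\phi)=\mathbb E[(f-g)\phi^\sharp].\tag{3}$$
For $1\le j\le k$, the function $A^j$ has degree at most $j$. Comparing even moments with those of a Gaussian gives $\mathbb EA^{2j}\le(2j-1)!!/s^j\le(j/s)^j$. As $\rho^2s\ge\kappa/9$,
$$\|(A^j)^\sharp\|_2\le\rho^{-j}(j/s)^{j/2}\le(9j/\kappa)^{j/2}\le(9C_0)^{k/2}.$$
The last bound also holds for $j=0$. Consequently $\|P^\sharp\|_2\le2(4e)^k(9C_0)^{k/2}=2^{O(\kappa)}$.

By Hölder's inequality and Lemma 3.4, with $s\sigma^2=\kappa$ and $s\le\kappa^2$,
$$\|f-g\|_2\le\|f-g\|_1^{1/3}\|f-g\|_4^{2/3}\le2^{O(\kappa)}\gamma^{1/3}.$$
Apply Cauchy–Schwarz to (3) with $\phi=P$. Replacing $P$ by the indicator of $\omega^0$ costs at most $\varepsilon/8$ under each of the two laws. □

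We can now prove the main result.

**Theorem 3.6.** *There is an absolute constant $C$ such that the following holds for every $p$ of width at most $s$ and every partition $\pi$.*

*(a) If $2^{-s}\le\varepsilon\le1/2$ and $\sigma=(\log(1/\varepsilon)/s)^{1/4}$, then*
$$\mathrm{Reg}(\pi)\le\varepsilon+2^{C\sqrt{s\log(1/\varepsilon)}}\ \mathrm{Cut}_\sigma(\pi).$$

*(b) For every $0<\sigma\le1$,*
$$\mathbb E\,\big|p(\cdot\mid\mathbf X)-p^\pi(\cdot\mid\mathbf X)\big|_1\le(C/\sigma)^s\sqrt{n\,\mathrm{Cut}_\sigma(\pi)}.$$
*Moreover, the components of the graph of pairs with $W_{ij}>0$ are exactly the ILFs.*

*Proof of Theorem 3.6.* Fix $\mathbf x$ and write $p(\cdot\mid\mathbf x)=\prod_F\mu_F$ with $|F|\le s$. Then $p^\pi(\cdot\mid\mathbf x)=\prod_F\mu_F^\pi$, where $\pi$ is restricted to each $F$. Adding constant labels to $F$ changes no covariance, so Lemmas 3.4 and 3.5 apply to $\mu_F$. Let $\gamma_F$ be the corresponding value of $\gamma$. Reweighting acts on each $\mu_F$ separately, so
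$$\gamma(\mathbf x)^2:=\sum_{\{i,j\}\text{ separated}}\mathbb E_\xi\,c_{ij}(\mathbf x;\sigma\xi)^2=\sum_F\gamma_F^2,\qquad\mathbb E\gamma(\mathbf X)^2=\mathrm{Cut}_\sigma(\pi).$$

(a) Let $\hat{\mathbf y}=\mathbf h_\pi(\mathbf x)$, $a_F=\max\mu_F$ and $b_F=\mu_F(\hat{\mathbf y}_F)$. Since $\hat{\mathbf y}_F$ maximizes $\mu_F^\pi$, Lemma 3.5 gives
$$0\le a_F-b_F\le2\max|\mu_F-\mu_F^\pi|\le\varepsilon/2+2^{1+C_1\kappa}\gamma(\mathbf x)^{1/3}.\tag{4}$$
If $a_F>1/2$, the mode of $\mu_F$ restricts to the unique mode of each of its marginals, and so $b_F=a_F$. Let $m$ be the number of factors with $a_F\le1/2$. By telescoping, the excess risk at $\mathbf x$ is
$$r(\mathbf x)=\prod_Fa_F-\prod_Fb_F\le\sum_F(a_F-b_F)\prod_{F'\ne F}a_{F'}\le m2^{1-m}\max_F(a_F-b_F).$$
Since $m2^{1-m}\le1$, the right side of (4) bounds $r(\mathbf x)$.

If the last term of (4) is at most $\varepsilon/2$, then $r(\mathbf x)\le\varepsilon$. Otherwise, by (2),
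$$\gamma(\mathbf x)^2>(\varepsilon\,2^{-2-C_1\kappa})^6\ge2^{-6(C_1+3)\kappa},$$
and $r(\mathbf x)\le1\le2^{C\kappa}\gamma(\mathbf x)^2$ for $C\ge6(C_1+3)$. In both cases $r(\mathbf x)\le\varepsilon+2^{C\kappa}\gamma(\mathbf x)^2$. Taking expectations proves (a).

(b) The inverse of the $2\times2$ matrix of the sign-flipping channel has $\ell_1$ operator norm $1/\rho$. Lemma 3.4 thus gives
$$|\mu_F-\mu_F^\pi|_1\le\rho^{-s}\,4s\,e^{4+s/4}\gamma_F\le(C/\sigma)^s\gamma_F$$
for $C$ large enough. Sum over $F$, use $\sum_F\gamma_F\le\sqrt n\,\gamma(\mathbf x)$, and apply Jensen's inequality.

The partition into components has cut zero, so each component is a label factor. By Lemma 3.1, no pair with $W_{ij}>0$ leaves a label factor. Hence the components are the ILFs. □

### 3.3. Optimality of the exponent

One might hope to do better with larger weights, with weights on several scales, or with weights that nearly amount to conditioning. The next theorem covers all such choices.

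**Theorem 3.7.** *There are absolute constants $0<c<1$ and $s_0$ with the following property. Let $n\ge s\ge s_0$ and $2^{-s}\le\varepsilon\le1/64$, and let $\Lambda$ be any probability law on $\mathbb R^n$. There exist a distribution without features, whose ILFs have at most $s$ labels, and a partition $\pi$ into two blocks, such that*
$$\mathrm{Reg}(\pi)>2\varepsilon\qquad\text{and}\qquad\mathrm{Cut}_\Lambda(\pi)\le2^{-c\kappa}.$$
*Moreover, if $\mathrm{Reg}\le\varepsilon+\Gamma\,\mathrm{Cut}_\Lambda$ for all distributions of width at most $s$ and all partitions, then $\Gamma\ge2^{c^2\kappa/4}$.*

*Proof of Theorem 3.7.* Put $m=\lfloor(s-1)/2\rfloor$, $\eta=8\varepsilon$ and $r=\deg_\eta(m)$. Since $\log(1/\eta)\ge\frac12\log(1/\varepsilon)$, Theorem 2.2 gives $r=\Omega(\kappa)$. By linear programming duality, there is a signed measure $\nu_0$ on $\{\pm1\}^m$ that annihilates all polynomials of degree less than $r$, has $|\nu_0|_1=1$, and gives mass greater than $\eta$ to the all-ones point. Its positive and negative parts each have mass $1/2$.

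*The distribution.* We draw it at random. Group $Y_2,\dots,Y_{2m+1}$ into $m$ pairs, and encode these labels by signs $\omega$. In each pair, independently, choose one coordinate uniformly to be *active* and call the other *frozen*. Place $\nu_0$ on the active coordinates and set the frozen ones to $1$. Then multiply coordinatewise by an independent uniform $a\in\{\pm1\}^{2m}$.

The resulting signed measure $\nu=\nu_+-\nu_-$ still annihilates all polynomials of degree less than $r$. It has $|\nu|_1=1$ and mass greater than $\eta$ at $a$. With $\mathsf u$ the uniform law and $\delta_a$ the point mass at $a$, define the probability laws
$$\alpha_1=\tfrac13\mathsf u+\tfrac13\delta_a+\tfrac23\nu_+,\qquad\alpha_0=\tfrac13\mathsf u+\tfrac13\delta_a+\tfrac23\nu_-.$$
Let $Y_1=1$ with probability $\beta=\frac12-\frac\eta{24}$, and let $\omega$ have law $\alpha_{Y_1}$. All remaining labels are constant, so every ILF has at most $2m+1\le s$ labels. Let $\pi$ separate $Y_1$ from the rest.

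*The excess risk.* The classifier $\mathbf h_\pi$ predicts $Y_1=0$. Every atom of $\alpha_0$ has mass at most $b=(1+2^{-2m})/3\le1/2$, whereas $\alpha_1$ gives $a$ more than $b+2\eta/3$. Hence, for every outcome of the draw,
$$\mathrm{Reg}(\pi)>\beta\Big(b+\frac{2\eta}3\Big)-(1-\beta)b\ge\frac{2\beta\eta}3-\frac\eta{24}>\frac\eta4=2\varepsilon.$$

*The covariances.* Fix any $\theta\in\mathbb R^n$ and $2\le j\le2m+1$. With $l$ ranging over the $2m$ paired labels, put
$$t_l=\tanh(\theta_l/2),\qquad v=\sum_lt_l^2,\qquad w(\omega)=\prod_l(1+t_l\omega_l).$$
The function $w$ is proportional to the weight on these labels, and $\mathsf u(w)=1$. Thus $\alpha_0(w),\alpha_1(w)\ge1/3$. The covariance $c_{1j}(\theta)$ is the variance of $Y_1$ times the difference between the two conditional means of $Y_j$, all under $p_\theta$. Since $\alpha_1-\alpha_0=\frac23\nu$,
$$|c_{1j}(\theta)|\le\frac14\left|\frac{\alpha_1(wY_j)}{\alpha_1(w)}-\frac{\alpha_0(wY_j)}{\alpha_0(w)}\right|\le\frac{|\nu(wY_j)|+|\nu(w)|}2.\tag{5}$$
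We bound the mean square of (5) over the draw of the distribution.

Suppose first that $v\le r/4$. For $\phi=w$ or $\phi=wY_j$, orthogonality of the monomials in $a$ gives
$$\mathbb E_a\,\nu(\phi)^2\le\sum_{|S|\ge r}\hat\phi(S)^2\le2^{-r}\sum_S2^{|S|}\hat\phi(S)^2\le3\cdot2^{-r}e^{2v}\le3e^{-r/64}.$$
In the third step, each factor $1+t_l\omega_l$ contributes $1+2t_l^2$. For $\phi=wY_j$, the $j$th factor is $(1+t_j)(1+\omega_j)/2$ and contributes at most $3$.

Suppose next that $v>r/4$. Let $T=(\nu_++\nu_-)(w)$. By (5), $|c_{1j}|\le\min\{1,T\}$, so $c_{1j}^2\le\sqrt T$. Given the active coordinates,
$$T=T'\prod_{l\text{ frozen}}(1+t_la_l),$$
where $T'\ge0$ depends only on the active part of $a$ and has mean $1$. Also $\mathbb E\sqrt{1+t_la_l}\le1-t_l^2/8$. Averaging over $a$, and then over the choice within each pair, yields
$$\mathbb E\sqrt T\le\prod_{\text{pairs }\{l,l'\}}\Big(1-\frac{t_l^2+t_{l'}^2}{16}\Big)\le e^{-v/16}\le e^{-r/64}.$$

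So $\mathbb E\,c_{1j}(\theta)^2\le3e^{-r/64}$ for every $\theta$. Integrate over $\Lambda$ and sum over $j$. Some outcome of the draw then has $\mathrm{Cut}_\Lambda(\pi)\le3se^{-r/64}$. Since $r=\Omega(\kappa)$ and $s\le\kappa^2$, this is at most $2^{-c\kappa}$ for suitable $c$ and $s_0$.

*The bound on $\Gamma$.* Apply the first claim to $\varepsilon'=\max\{\varepsilon,2^{-c^2s/4}\}$, increasing $s_0$ so that $\varepsilon'\le1/64$. The corresponding $\kappa'$ satisfies $\log(1/\varepsilon')\le c\kappa'/2$ and $\kappa'\ge c\kappa/2$. Therefore $\Gamma\ge\varepsilon'2^{c\kappa'}\ge2^{c\kappa'/2}\ge2^{c^2\kappa/4}$. □

In this range of parameters, Theorems 3.6 and 3.7 show that the best multiplier over all laws $\Lambda$ is $2^{\Theta(\sqrt{s\log(1/\varepsilon)})}$.

### 3.4. A finite-sample procedure

The edge weights can be estimated from ordinary samples of $p$. Algorithm 1 does so for discrete features.

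> **Algorithm 1** ILF-Skew
>
> **Input:** $N$ independent examples, a scale $\sigma$, a number of draws $R$, a threshold $\tau$.
>
> 1. Draw independent uniform $\xi^1,\dots,\xi^R\in\{\pm1\}^n$.
> 2. For each $t\le R$ and each observed value $\mathbf x$, give weights $e^{\sigma\xi^t\cdot\mathbf y}$ to the $N_{\mathbf x}$ examples with that value. Normalize the weights and compute the covariances $\hat c_{ij}(\mathbf x;\sigma\xi^t)$.
> 3. Set $\hat W_{ij}=\frac1R\sum_t\sum_{\mathbf x}\frac{N_{\mathbf x}}N\hat c_{ij}(\mathbf x;\sigma\xi^t)^2$.
> 4. Return the components $\hat\pi$ of the graph of pairs with $\hat W_{ij}>\tau$.

**Corollary 3.8.** *Suppose $\mathbf X$ takes at most $M$ values. Let $2^{-n}\le\varepsilon\le1/2$ and $0<\delta<1$. Put $\kappa=\sqrt{n\log(1/\varepsilon)}$, $\sigma=\sqrt{\kappa/n}$ and $\tau=\varepsilon2^{-C\kappa}/n^2$. There is an absolute constant $C'$ such that, if $\min\{N/M,R\}\ge2^{C'\kappa}/\delta^2$, then with probability at least $1-\delta$ every block of $\hat\pi$ lies within an ILF and $\mathrm{Reg}(\hat\pi)\le2\varepsilon$.*

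*Proof of Corollary 3.8.* Condition on the observed features. Fix an observed $\mathbf x$, a sign vector $\xi$ and a function $\phi(\mathbf y)\in[0,1]$. Let $w=e^{\sigma\xi\cdot\mathbf Y}$, $A=\mathbb E[w\phi\mid\mathbf x]$ and $B=\mathbb E[w\mid\mathbf x]$, with empirical versions $\hat A$ and $\hat B$. Then
$$\mathbb E\left|\frac{\hat A}{\hat B}-\frac AB\right|\le\frac{\mathbb E|\hat A-A|+\mathbb E|\hat B-B|}B\le\frac2{\sqrt{N_{\mathbf x}}}\left(\frac{\mathbb E[w^2\mid\mathbf x]}{B^2}\right)^{1/2}.$$
By Jensen's inequality, the ratio in parentheses is at most $\mathbb E[e^{2\sigma\xi\cdot(\mathbf Y-\mathbb E[\mathbf Y\mid\mathbf x])}\mid\mathbf x]$. Its mean over $\xi$ is at most $e^{2n\sigma^2}=e^{2\kappa}$.

Take $\phi=Y_i,Y_j,Y_iY_j$, and recall that covariances lie in $[-\frac14,\frac14]$. This gives $\mathbb E|\hat c_{ij}^2-c_{ij}^2|\le3e^\kappa/\sqrt{N_{\mathbf x}}$. Sum over $\mathbf x$, using $\sum_{\mathbf x}\sqrt{N_{\mathbf x}}\le\sqrt{MN}$, and add the sampling errors in $\mathbf X$ and $\xi$:
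$$\mathbb E|\hat W_{ij}-W_{ij}|\le3e^\kappa\sqrt{M/N}+N^{-1/2}+R^{-1/2}.$$
By (2) with $s=n$, we have $n^2/\tau=2^{O(\kappa)}$. For $C'$ large enough, Markov's inequality and a union bound make all errors at most $\tau$ with probability at least $1-\delta$.

On this event no edge joins different ILFs, since such pairs have $W_{ij}=0$. Every separated pair has $W_{ij}\le2\tau$, so $\mathrm{Cut}_\sigma(\hat\pi)\le n^2\tau$. Theorem 3.6(a) with $s=n$ completes the proof. □

The corollary bounds the risk due to the decomposition. The estimation error of the classifiers later trained on the blocks is a separate matter.

## 4. Examples

Both examples are exact calculations without features. We report no experiments.

### 4.1. Toy problem

On three labels, give mass $3/25$ to $000$, mass $6/25$ to each of $100$, $010$ and $001$, and mass $4/25$ to $111$. The labels have mean $2/5$ and are pairwise independent, so $\mathcal G(p)$ has no edges. Predicting them separately gives $000$, with excess risk $3/25$. After reweighting, with $\lambda_l=e^{\theta_l}$,
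$$c_{12}(\theta)=\frac{12\lambda_1\lambda_2(\lambda_3-1)(2\lambda_3+3)}{\big(3+6(\lambda_1+\lambda_2+\lambda_3)+4\lambda_1\lambda_2\lambda_3\big)^2},$$
and symmetrically for the other pairs. Any $\theta$ with no zero coordinate reveals the single ILF.

Now let $\theta\to0$ through the full-measure set of Theorem 3.2. The laws $p_\theta$ satisfy Composition and their ordinary covariances tend to zero. Yet the excess risk of separate prediction tends to $3/25$. For $\varepsilon<3/25$, the unweighted graph therefore admits no inequality like Theorem 3.6(a), even on the class covered by Theorem 2.1.

### 4.2. Parity

For $n\ge3$ and $0<|b|\le1$, let $p(\mathbf y)=2^{-n}(1+b\prod_l\omega_l)$. Every proper marginal is uniform. An unweighted test that omits even one label cannot distinguish $p$ from $n$ independent labels. With $t_l=\tanh(\theta_l/2)$, however,
$$c_{ij}(\theta)=\frac{b\,(1-t_i^2)(1-t_j^2)\prod_{l\ne i,j}t_l}{4\,(1+b\prod_lt_l)^2},$$
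so the reweighted graph is complete for almost every $\theta$. Each test uses a $2\times2$ table, and the other labels enter only through the weight of the example.

## 5. Discussion & Conclusion

After a random reweighting, the pairwise graph characterizes the irreducible label factors of every distribution. Its cuts also bound the excess subset 0/1 risk of every label partition, and the optimal multiplier is $2^{\Theta(\sqrt{s\log(1/\varepsilon)})}$. For fixed $\varepsilon$, edge weights known to inverse polynomial accuracy in $n$ thus suffice for factors of up to $O(\log^2n)$ labels.

The lower bound concerns laws $\Lambda$ fixed independently of $p$, and does not limit procedures that adapt their weights to the data. The population results allow arbitrary real features, whereas Corollary 3.8 assumes finitely many feature values and does not exploit small width. Sharper sample bounds, and cut inequalities for the F-measure and the Jaccard loss, remain open.
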